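# Neyman's Long Run with E-Values: the exact limits of post-hoc Type-I risk control

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-values bound the expected Type-I loss of a study by 1, even if the loss function is chosen after seeing the data. Grünwald asserts that the average loss over many studies then obeys the same bound. For unbounded losses and e-variables that vary between studies this is false, and we determine what is true instead. We characterize all possible limit laws of the average loss by a one-sided maximal inequality, allowing studies to be designed or selected in the light of earlier ones. We then compute the largest probability $\lambda(c)$ with which the average can exceed $c>1$ at every stage. It tends to 1 as $c\downarrow1$, is about 0.7 at $c=1.1$, and is asymptotic to $1/(ec)$. For independent losses, a limit law puts mass at most $1/2$ above 1. Finally, for a simple null, an e-process reused with arbitrary stopping rules keeps the long-run bound if and only if its supremum is integrable. For simple i.i.d. hypotheses this costs about $\log n$ nats of evidence at sample size $n$.

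---

A statistician spends her career advising on decisions whose stakes are set after the data are in. She uses e-values, so her expected Type-I loss in each study is at most 1. What can she promise about her actual record?

For Neyman, such a promise is what gives an error bound its meaning, and Grünwald [1] adopts this standard. He objects to confidence distributions because their average post-hoc loss can diverge. In the Supporting Information of [1], in the paragraph on the risk bound $\ell$, he invokes the strong law of large numbers to conclude that e-values meet the standard. With $A_m$ the average loss in the first $m$ studies, the assertion is that

$$\limsup_{m\to\infty}A_m\le1\quad\text{almost surely.}\tag{1}$$

But a bound on first moments gives no strong law unless more is assumed, and (1) is easily refuted (Example 1). Our subject is the harder question of how much of Neyman's promise survives.

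**The Complete Answer.** Theorem 1 identifies every distribution that $A_m$ can have in the limit. The same distributions describe how $A_m$ divides its time along a single career, when time is measured on a logarithmic scale. Theorem 2 uses this to find the sharp replacement for (1): the average exceeds $c$ for at most a fraction $\lambda(c)$ of that time, with $\lambda(c)$ the root of an explicit equation. The matching example shows that a career can be 1% over budget about 94% of the time.

**Contents.** Section 1 reduces the setting of [1] to a question about nonnegative random variables. Section 2 states the two main theorems. Section 3 determines which e-processes satisfy (1), and at what price. Section 4 reviews earlier work and Section 5 concludes. Proofs are in the Supporting Information Appendix (SI).

**A Caveat.** The single-study risk guarantee of [1] is unaffected. Moreover, (1) does hold if losses are uniformly bounded, or if all studies share one e-variable and one sampling distribution. Prespecified tests with growing stakes can also violate (1). The problem matters especially in the post-hoc setting because there the statistician does not choose the stakes.

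## 1 From One Study to a Career

### 1.1 Post-Hoc Losses

An *e-variable* is a statistic $S\ge0$ whose expectation under the null is at most 1. In [1], a risk bound $\ell$ is fixed before the study and a loss function is presented after it. The *maximally compatible* rule takes the boldest action whose Type-I loss is at most $\ell S$. Its Type-I risk is therefore at most $\ell$.

The loss $\ell S$ can actually occur. Let the actions be 'accept' and 'reject', and let a false rejection cost $b\ge0$. The rule rejects if $b\le\ell S$, so presenting $b=\ell S$ produces the loss $\ell S$ under the null. We call this the *worst-case stake*.

**Example 1.** Let $p_1,p_2,\ldots$ be independent uniform p-values, let $\ell=1$, and put
$$S_m=m\max\{0,\log(1/(mp_m))\}.$$
With probability $1/m$ this is exponential with mean $m$, and otherwise it is 0. It is thus an e-variable, with Laplace transform $(1+(m-1)t)/(1+mt)$. These transforms telescope. Hence, under worst-case stakes, $A_m$ is *standard exponential for every $m$*.

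Also $\sum_mP(S_m>cm)=\sum_me^{-c}/m=\infty$ for every $c>0$. By the second Borel–Cantelli lemma, $\limsup A_m=\infty$ almost surely.

### 1.2 Safe Sequences

**Definition 1.** A *safe sequence* consists of nonnegative random variables $L_1,L_2,\ldots$, adapted to a filtration $(\mathcal F_m)$, with $\mathbf E[L_m\mid\mathcal F_{m-1}]\le1$. We write $A_m=(L_1+\dots+L_m)/m$.

In [1] the studies have independent data, but the bound $\ell_j$ for study $j$ may depend on earlier outcomes. An auditor averages the losses of the studies whose bound is within $\delta$ of some $\ell^*$, of which there are assumed to be infinitely many. Whether a study is audited is settled before it is run. So the audited losses, divided by $\ell^*+\delta$, form a safe sequence. Conversely, every safe sequence is relevant to this setting.

**Proposition 1.** *Let $(L_m)$ be any safe sequence. Consider independent studies with uniform p-values, maximally compatible rules and worst-case stakes.*

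1. *If each e-variable may be chosen in the light of earlier studies, then with $\ell_j=1$ the losses can be given the same joint law as $(L_m)$.*
2. *There is a fixed list of e-variables, not depending on $(L_m)$, with the following property. One can choose $\ell_j\in\{1,2\}$ from earlier outcomes so that the losses of the studies with $\ell_j=1$ differ from a copy of $(L_m)$ by an almost surely absolutely summable sequence.*

## 2 Mathematical Results

### 2.1 The Attainable Laws

To describe a single career we use the random probability measures
$$\nu_N=\frac1{H_N}\sum_{m=1}^N\frac1m\,\delta_{A_m},\qquad H_N=\sum_{m=1}^N\frac1m .$$
These give asymptotically equal weight to each doubling of the number of studies. With uniform weights no nontrivial bound would hold. Indeed, $A_m\ge kc$ implies $A_j\ge c$ for $m\le j\le km$, so in Example 1 the set $\{m:A_m\ge c\}$ has upper density 1 for every $c$.

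Let $C_c$ be the continuous, compactly supported, real functions on $[0,\infty)$. Define the one-sided Hardy–Littlewood maximal function, without absolute values, by
$$Mg(x)=\sup_{v>0}\frac1v\int_x^{x+v}g(z)\,dz .$$

**Definition 2.** $\Pi$ is the set of probability laws $\pi$ on $[0,\infty)$ such that
$$\int x\,g(x)\,\pi(dx)\le\int Mg(x)\,\pi(dx)\quad\text{for all }g\in C_c.\tag{2}$$

Below, $\Rightarrow$ denotes weak convergence, and $U$ is uniform on $[0,1]$ and independent of everything else.

**Theorem 1.**

1. *For every safe sequence, almost surely $(\nu_N)$ is tight and all its weak limit points belong to $\Pi$.*
2. *For a probability law $\pi$ on $[0,\infty)$ the following are equivalent.*

   (a) *$\pi\in\Pi$.*

   (b) *There is a pair $(X,V)$, with $X\sim\pi$ and $V\in[0,\infty]$, such that*
   $$\mathbf E[Xg(X)]=\mathbf E[g(X+UV);\,V<\infty]\quad\text{for all Borel }g\ge0.\tag{3}$$

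   (c) *For some safe sequence, the law of $A_m$ converges weakly to $\pi$.*

   (d) *For some safe sequence, $A_m\sim\pi$ for every $m$.*

   (e) *For some safe sequence, $\nu_N\Rightarrow\pi$ almost surely.*

Equation (3) is a balance condition. Each new study dilutes the earlier losses, which pulls the average down at a rate proportional to its value. This is the left side. The new loss may push the average up by an amount $V$, with a probability inversely proportional to $V$. This is the right side. Here $V=0$ stands for spending the budget in small losses, and $V=\infty$ for not spending it.

### 2.2 How Often Can the Budget Be Exceeded?

For $c>1$, consider the following equation in $\lambda$:
$$c-1=(1-\lambda)\int_0^1u^{\lambda-1}\exp\Big(-\frac{c\,(1-\lambda)(1-u)}{c-1}\Big)\,du.\tag{4}$$

**Theorem 2.** *For each $c>1$, equation (4) has a unique root $\lambda(c)$ in $(0,1)$, and $\lambda(c)=\max_{\pi\in\Pi}\pi([c,\infty))$. Moreover:*

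1. *Every safe sequence satisfies*
$$\limsup_{N\to\infty}\nu_N([c,\infty))\le\lambda(c)\ \text{ a.s.},\qquad\liminf_{m\to\infty}P(A_m\ge c)\le\lambda(c).$$
2. *Some safe sequence has $P(A_m>c)=\lambda(c)$ and $A_m\le1/\lambda(c)$ for every $m$. Some safe sequence has $\nu_N((c,\infty))\to\lambda(c)$ almost surely.*
3. *$\lambda(c)\to1$ as $c\downarrow1$, and $c\lambda(c)\to1/e$ as $c\to\infty$.*

Solving (4) numerically gives the following rounded values.

| $c$ | 1.01 | 1.1 | 2 | 10 |
|---|---|---|---|---|
| value implied by (1) | 0 | 0 | 0 | 0 |
| sharp value $\lambda(c)$ | 0.94 | 0.71 | 0.25 | 0.039 |
| Markov's bound $1/c$ | 0.99 | 0.91 | 0.50 | 0.100 |

Informally, the extremal career runs as follows. While the average is above $c$, the budget is spent in small losses, which slows the descent. Once the average is below $c$, each study is an all-or-nothing test, with a stake large enough for one false rejection to restore the overrun.

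**Example 2 [Bounded Stakes].** The first sequence in Part 2 has $L_m\le mA_m\le m/\lambda(c)$. If losses are capped at $K$, it therefore runs unchanged for $\lfloor\lambda(c)K\rfloor$ studies. The introductory decision problems in [1] have losses up to $K=500$. With this cap there is a career of 350 studies such that, after each one, the average loss exceeds 1.1 with probability above 0.7.

A limit law that is over budget more often than not requires dependence between the losses.

**Proposition 2.** *If a safe sequence has independent terms and the law of $A_m$ converges weakly to $\pi$, then $\pi((1,\infty))\le1/2$. The constant $1/2$ is best possible.*

By Proposition 1, independence of the *data* does not give this protection, even if all e-variables are fixed in advance.

## 3 Restoring the Strong Law for E-Processes

Could (1) be rescued by using one well-behaved method throughout? Fix a simple null $P$ and an *e-process* $(S_n)_{n\ge0}$. This is a nonnegative adapted process with $\mathbf E_P[S_\tau]\le1$ for all finite stopping times $\tau$.

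Study $j$ observes an independent copy $S^{(j)}$ under $P$ until a finite stopping time $\tau_j$, whose definition may depend on earlier studies. Worst-case stakes give $L_j=S^{(j)}_{\tau_j}$. Call the e-process *long-run safe* if (1) holds for every such choice of stopping rules. Write $S^*=\sup_nS_n$.

**Theorem 3.**

1. *An e-process is long-run safe if and only if $\mathbf E_P[S^*]<\infty$. If this fails, there are bounded stopping times $\tau_j$, all defined in advance, for which $\limsup A_m=\infty$ almost surely.*
2. *Let the observations be i.i.d. under both $P$ and an alternative $Q$, with mutually absolutely continuous marginals. Let $\Lambda_n$ be the likelihood ratio of $Q$ to $P$, and assume $0<\mathbf E_Q[\log\Lambda_1]<\infty$. Let $w_n>0$ be nonincreasing.*
   - *If $\sum w_n=\infty$, every long-run safe e-process has $S_n<w_n\Lambda_n$ infinitely often, $Q$-almost surely.*
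   - *If $\sum w_n<\infty$, some long-run safe e-process has $S_n\ge w_n\Lambda_n$ for all large $n$, $Q$-almost surely.*

So $\log S_n$ must fall short of the log-likelihood ratio by $\log n$ infinitely often, while a shortfall of $\log n+2\log\log n$ is eventually enough.

**Example 3.** Suppose $S_n$ is a martingale with mean 1 that tends to 0 under $P$. Then $\mathbf E_P[S^*]=\infty$, since dominated convergence would otherwise give $1=0$.

This covers the e-process behind the normal-mean confidence intervals of [1], which is an average of two likelihood ratios. At stake $b$ the confidence set is $\{\theta:S_\theta<b\}$. Let the true mean be 0, and present as stake the e-value for $\theta=0$ whenever it is at least 1. The loss then equals that e-value, so optional stopping can make the average loss of these intervals unbounded.

## 4 Earlier Work

**Post-Hoc Testing.** Koning [2] and Chugg, Lardy, Ramdas and Grünwald [3] develop validity and admissibility for a single study. Koning interprets the guarantee as an average over repeated use of one data-dependent level, which is correct for i.i.d. repetitions.

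It is classical that first moments alone yield no strong law. The closest sharp result we know is by Koolen, Pérez-Ortiz and Lardy [4]. They find the largest probability that a supermartingale with a receding lower bound *ever* crosses a given curve. Applied to $\sum_{j\le m}(L_j-1)$ and a linear curve, this probability is 1, and their extremal martingale also makes all-or-nothing bets. Theorems 1 and 2 address what that result leaves undetermined: how much time is spent above the curve, and with which distribution.

**Limit Theory.** For independent summands, the limit laws are self-decomposable [5], and Theorem 1 is a counterpart for dependent ones. With $V$ independent of $X$, equation (3) is the familiar size-bias equation of a self-decomposable law [6]. Martingales with prescribed self-similar marginals were constructed by Madan and Yor [7]. What restricts the marginals here is that cumulative loss cannot decrease.

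Our proofs borrow three ideas: separation arguments in the style of Strassen [8], the linear programming view of average-cost control [9], and logarithmic averaging from almost sure limit theory [10].

**Running Maxima.** The construction in the last part of Theorem 3 is an instance of the calibration of running maxima by Shafer, Shen, Vereshchagin and Vovk [11]. See also de Heide [12] on monotone e-processes. Theorem 3 shows that (1) forces a sacrifice of this size on every e-process.

## 5 Discussion and Conclusion

**What Survives.** E-values retain an advantage over confidence distributions, whose average loss can converge to infinity [1]. With e-values the measures $\nu_N$ are tight. Since $\lambda(c)<1$ for every $c>1$, we also have $\liminf A_m\le1$ almost surely.

**Future Work.** We have not found the sharp analogue of $\lambda(c)$ for independent losses at a fixed $c>1$. Nor have we extended Theorem 3 to composite nulls.

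**Conclusion.** Type-I risk safety guarantees that the average loss exceeds $c$ for at most a fraction $\lambda(c)$ of logarithmic time, and this fraction cannot be lowered. A statistician who wants Neyman's full promise must restrict the stakes or the e-variables.

# Supporting Information Appendix

## A Supporting Information for Section 1

**Proof of Proposition 1.** Let $\mathcal Q$ be the set of nonincreasing functions $q\ge0$ on $(0,1)$ with $\int q\le1$. A safe sequence is also safe for its natural filtration. So the conditional quantile function of $L_m$ given $L_1,\ldots,L_{m-1}$, taken in decreasing order, has a version $q_m(\cdot\mid l_1,\ldots,l_{m-1})\in\mathcal Q$.

*Part 1.* Use the e-variables $S_m=q_m(p_m\mid S_1,\ldots,S_{m-1})$.

*Part 2.* Take a countable $L^1$-dense subset of $\mathcal Q$, and a list $\varphi_1,\varphi_2,\ldots$ containing each of its members infinitely often. Study $j$ uses the e-variable $\varphi_j(p_j)$.

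Put $J_0=0$. Given $J_{m-1}$ and $L'_1,\ldots,L'_{m-1}$, write $q=q_m(\cdot\mid L'_1,\ldots,L'_{m-1})$. Let $J_m$ be the first $j>J_{m-1}$ with $\|\varphi_j-q\|_1\le2^{-m}$, and put $L'_m=q(p_{J_m})$. Set $\ell_j=1$ at the indices $J_m$ and $\ell_j=2$ elsewhere.

Each $J_m$ is determined by $p_{J_1},\ldots,p_{J_{m-1}}$, so the $p_{J_m}$ are independent and uniform. Thus $(L'_m)$ is a copy of $(L_m)$, and $\sum_m\mathbf E|\varphi_{J_m}(p_{J_m})-L'_m|\le1$. $\square$

## B Supporting Information for Section 2.1

For $g\in C_c$ we have $Mg(x)=\sup_{v>0}\mathbf E[g(x+Uv)]$. It follows that $Mg$ is uniformly continuous and vanishes to the right of the support of $g$. Letting $v\to\infty$ shows $Mg\ge0$. Also $\|Mg_1-Mg_2\|_\infty\le\|g_1-g_2\|_\infty$.

### B.1 Proof of Theorem 1, Part 1

Let $g$ be either a member of $C_c$ or the function $g_0(x)=(1+x)^{-1/2}$, and put $h(x)=\int_0^xg$. In both cases $Mg\ge0$, $h$ is bounded below, and $|h(y)-h(x)|^2\le C|y-x|$ for some $C$.

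Put $\tilde A_m=\frac m{m+1}A_m$, so that $A_{m+1}=\tilde A_m+L_{m+1}/(m+1)$. The increment $\Delta_m=h(A_{m+1})-h(\tilde A_m)$ is at most $Mg(\tilde A_m)L_{m+1}/(m+1)$. Therefore
$$\mathbf E[\Delta_m\mid\mathcal F_m]\le\frac{Mg(\tilde A_m)}{m+1},\qquad\mathbf E[\Delta_m^2]\le\frac C{m+1}.$$
Since $\sum_m1/(mH_m^2)<\infty$, the $L^2$ martingale convergence theorem and Kronecker's lemma give
$$\sum_{m\le N}\big(\Delta_m-\mathbf E[\Delta_m\mid\mathcal F_m]\big)=o(H_N)\quad\text{a.s.}$$
Telescoping gives $\sum_{m\le N}(h(A_m)-h(\tilde A_m))=h(A_1)-h(A_{N+1})+\sum_{m\le N}\Delta_m$. Hence, almost surely,
$$\sum_{m\le N}\int_{\tilde A_m}^{A_m}g\ \le\ \sum_{m\le N}\frac{Mg(\tilde A_m)}{m+1}+o(H_N).\tag{5}$$

For $g=g_0$, the $m$th term on the left is at least $A_mg_0(A_m)/(2m)$, and $Mg_0\le1$. So $\limsup_N\int xg_0\,d\nu_N\le2$. As $xg_0(x)\to\infty$, this proves tightness.

For $g\in C_c$, uniformly in $x$,
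$$m\int_{mx/(m+1)}^xg\to xg(x),\qquad\frac m{m+1}Mg\Big(\frac{mx}{m+1}\Big)\to Mg(x).$$
So (5) yields
$$\limsup_{N\to\infty}\int(xg-Mg)\,d\nu_N\le0\quad\text{a.s.}\tag{6}$$
The integrand is bounded and continuous, so every limit point of $(\nu_N)$ satisfies (2) for this $g$. Apply this to a countable family that, for each integer $k$, is uniformly dense among the continuous functions supported in $[0,k]$. Then (2) extends to all of $C_c$. $\square$

### B.2 Two Lemmas

**Lemma 1.** *Property (c) implies (d). The set of laws with property (d) is weakly closed.*

**Proof.** The laws of safe sequences form a weakly compact set of probability measures on $[0,\infty)^{\mathbb N}$. They are tight by Markov's inequality. They form a closed set because safety for the natural filtration means that
$$\mathbf E[(L_m-1)f(L_1,\ldots,L_{m-1})]\le0$$
for all $m$ and all bounded continuous $f\ge0$. Each integrand is continuous and bounded below, so its expectation is lower semicontinuous in the law.

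Since $A_m$ is a continuous function of the sequence, the second assertion follows by taking a limit point.

For the first, start from a sequence as in (c) and average it over consecutive blocks of length $k$. The result is a safe sequence whose $m$th average is $A_{km}$. Any limit point as $k\to\infty$ satisfies (d). $\square$

**Lemma 2.** *If $\pi$ is absolutely continuous, then (b) implies (c).*

**Proof.** Taking $g=1$ in (3) gives $\mathbf E[X]\le1$.

*One step.* For $0<\eta<1$ put $V_\eta=\max(V,\eta)$. Given $(X,V)$ with $V<\infty$, let $L=V_\eta/\eta$ with probability $\eta/V_\eta$, and $L=0$ otherwise. If $V=\infty$, let $L=0$. Then $\mathbf E[L\mid X]\le1$. Put $X'=(1-\eta)X+\eta L$.

For a 1-Lipschitz function $h$ with almost-everywhere derivative $g$,
$$\begin{aligned}
\mathbf E[h(X')-h((1-\eta)X)]&=\eta\,\mathbf E[g((1-\eta)X+UV_\eta);\,V<\infty]=:\eta\int g\,d\rho_\eta,\\
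\mathbf E[h(X)-h((1-\eta)X)]&=\eta\,\mathbf E[Xg((1-\eta U)X)]=:\eta\int g\,d\sigma_\eta.
\end{aligned}$$
By Kantorovich–Rubinstein duality, $X'$ can be coupled to a variable with law $\pi$ at expected distance at most $\eta\,\varepsilon(\eta)$. Here $\varepsilon(\eta)$ is the total variation norm of $\rho_\eta-\sigma_\eta$.

We claim that $\varepsilon(\eta)\to0$ as $\eta\to0$. Affine changes of variable act continuously on $L^1(\mathbb R)$, so $\sigma_\eta\to x\,\pi(dx)$ in total variation. For $\rho_\eta$ there are two cases.

- On $\{V=0\}$ the law of $X$ has a density, and the same continuity applies to $x\mapsto(1-\eta)x+\eta U$.
- On $\{0<V<\infty\}$, condition on $(X,V)$. We obtain uniform laws that converge in total variation to the uniform law on $[X,X+V]$.

By dominated convergence, $\rho_\eta$ tends in total variation to the law of $X+UV$ on $\{V<\infty\}$. By (3) this is also $x\,\pi(dx)$, which proves the claim.

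*Iteration.* Let $L_1=X_1\sim\pi$. For $m\ge2$, apply the step to $X_{m-1}$ with $\eta=1/m$ and fresh randomness, obtaining $L_m$ and $X'_m$. Then draw $X_m\sim\pi$ from the coupling, given $X'_m$. The sequence $(L_m)$ is safe, and
$$\mathbf E|mX_m-(m-1)X_{m-1}-L_m|=m\,\mathbf E|X_m-X'_m|\le\varepsilon(1/m).$$
Summing gives $\mathbf E|X_m-A_m|\le m^{-1}\sum_{j=2}^m\varepsilon(1/j)\to0$. $\square$

### B.3 Proof of Theorem 1, Part 2

**(a) implies (b).** Let $\Gamma$ be the convex, weakly compact set of laws on $[0,\infty)\times[0,\infty]$ with first marginal $\pi$. For $g\in C_c$ put $Tg(x,v)=\mathbf E[g(x+Uv)]$ if $v<\infty$, and $Tg(x,\infty)=0$. This function is bounded and continuous, including at $v=\infty$, because $|Tg(x,v)|\le\|g\|_1/v$. Define
$$F(\gamma,g)=\int Tg\,d\gamma-\int xg\,d\pi.$$
For each $x$, choose the first $v$ in an enumeration of the positive rationals with $Tg(x,v)>Mg(x)-\epsilon$. Letting $\epsilon\to0$ and using (2) shows that $\sup_{\gamma\in\Gamma}F(\gamma,g)\ge0$.

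For $g_1,\ldots,g_k\in C_c$, the set $\{(F(\gamma,g_i))_{i\le k}:\gamma\in\Gamma\}$ is compact and convex. If it omitted the origin, a separating hyperplane would give a linear combination $g$ with $\sup_\gamma F(\gamma,g)<0$. So it contains the origin.

By the finite intersection property, one $\gamma$ has $F(\gamma,g)=0$ for all $g\in C_c$. Take $(X,V)\sim\gamma$. The two sides of (3) define Radon measures that agree on $C_c$, so they are equal.

**(b) implies (d).** Let $Z$ be a further independent uniform variable on $[0,1]$, and put $X^\epsilon=(1-\epsilon)X+\epsilon Z$. Applying (3) conditionally on $Z$ gives
$$\mathbf E[X^\epsilon g(X^\epsilon)]=(1-\epsilon)\,\mathbf E[g(X^\epsilon+U(1-\epsilon)V);\,V<\infty]+\mathbf E[\epsilon Zg(X^\epsilon)].$$
Let $V^\epsilon$ equal $(1-\epsilon)V$, $0$ or $\infty$, with conditional probabilities $1-\epsilon$, $\epsilon Z$ and $\epsilon(1-Z)$. Then $(X^\epsilon,V^\epsilon)$ satisfies (3). The law of $X^\epsilon$ is absolutely continuous, so it has property (d) by Lemmas 2 and 1. Let $\epsilon\to0$ and apply Lemma 1 again.

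**(d) implies (e).** Take independent copies $(L^{(k)}_m)_m$ of a sequence as in (d), with averages $A^{(k)}_m$. Put $N_0=0$, and for $k\ge1$ put $N_k=2^{k^2}$ and $I_k=(N_{k-1},N_k]$. Define $L_m=L^{(k)}_m$ for $m\in I_k$. This sequence is safe.

For $m\in I_k$ we have $\mathbf E|A_m-A^{(k)}_m|\le2N_{k-1}/m$. Hence $W_k=\sum_{m\in I_k}|A_m-A^{(k)}_m|/m$ has mean at most 2. So $\sum_k W_k/k^2<\infty$ almost surely, and Kronecker's lemma gives $\sum_{k\le K}W_k=o(K^2)$.

For bounded Lipschitz $f$, the variables
$$\sum_{m\in I_k}\frac1m\Big(f(A^{(k)}_m)-\int f\,d\pi\Big),\qquad k\ge1,$$
are independent, centred and bounded by $O(k)$. By Kolmogorov's variance criterion, their sum over $k\le K$ is almost surely $o(K^2)$.

Now $H_{N_K}\sim K^2\log2$, while the $K$th block has weight only $O(K)$. Hence $\int f\,d\nu_N\to\int f\,d\pi$ almost surely. A countable convergence-determining family of such $f$ gives (e).

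**The remaining implications.** Part 1 shows that (e) implies (a), and (d) trivially implies (c). Under (c), the mean measures $\mathbf E\nu_N$ converge weakly to $\pi$. The reverse Fatou lemma applied to (6) then gives (a). $\square$

## C Supporting Information for Section 2.2

### C.1 Proof of Theorem 2

The right side of (4) is continuous in $\lambda$. It tends to $\infty$ as $\lambda\downarrow0$ and to 0 as $\lambda\uparrow1$, so a root exists. Fix *any* root $\lambda$. We show that it equals $\max_{\pi\in\Pi}\pi([c,\infty))$, which also proves uniqueness.

**Nested Intervals.** Put $\mu=1-\lambda$ and $R=c/(c-1)$. For $0\le r\le R$ define
$$v(r)=\mu\int_0^1u^{\lambda-1}e^{-\mu r(1-u)}du,\qquad x(r)=rv(r),\qquad y(r)=1+v(r).$$
The function $v$ is smooth and positive, with $v'<0$ and $v(0)=\mu/\lambda$. Equation (4) says that $v(R)=c-1$, so $x(R)=y(R)=c$. A change of variable gives
$$\Phi(r):=r^\lambda e^{\mu r}v(r)=\mu\int_0^rt^{\lambda-1}e^{\mu t}dt.$$
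Differentiating, we obtain
$$rv'=\mu-(\lambda+\mu r)v,\qquad\text{and hence}\qquad x'=\mu(y-x).\tag{7}$$

The function $D=e^{\mu r}(y-x)$ has $D'=e^{\mu r}v'<0$ and $D(R)=0$. So $y>x$ on $[0,R)$. Thus $x$ increases strictly from 0 to $c$, while $y$ decreases strictly from $1/\lambda$ to $c$.

**Upper Bound.** For $z\ge c$ put $h(z)=\mu\log(z-1)$. Its tangent at $y(r)$ is
$$T_r(z)=\mu\log v(r)+s(r)(z-y(r)),\qquad s=\mu/v.$$
The slope $s$ increases from $s(0)=\lambda$, and
$$\partial_rT_r(z)=s'(r)(z-y(r)).\tag{8}$$
Extend $h$ to $[0,c)$ by $h(x(r))=T_r(x(r))$. Then $h$ is continuous. Let $g$ be its right derivative. By (7) and (8), for $r<R$,
$$g(x(r))=s-\frac{s'}\mu=\frac\mu v+\frac{v'}{v^2},\qquad x(r)\,g(x(r))=\mu r+\frac{rv'}v=s(r)-\lambda.$$
So $g$ is bounded, nonnegative and right-continuous, and $h$ is its integral. In particular $g\le Mg$.

We claim that $h\le T_r$ on $[x(r),\infty)$. For $z\ge c$ this is concavity. For $z=x(q)$ with $r\le q<R$, the derivative in (8) is nonpositive because $z\le c$. Hence $h(z)=T_q(z)\le T_r(z)$, as claimed.

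Equality holds at both $x(r)$ and $y(r)$, so $Mg(x(r))=s(r)$ for $r<R$. For $z\ge c$, concavity gives $Mg(z)=g(z)=\mu/(z-1)$. In both regions, therefore,
$$z\,g(z)-Mg(z)=\mathbf 1\{z\ge c\}-\lambda.\tag{9}$$
For $\pi\in\Pi$, equation (3) gives $\mathbf E[Xg(X)]\le\mathbf E[Mg(X)]$. By (9), $\pi([c,\infty))\le\lambda$.

**An Extremal Law.** Define $f$ almost everywhere on $(0,1/\lambda)$ by
$$f(x(r))=r^{\lambda-1}e^{\mu r},\qquad f(y(r))=r^\lambda e^{\mu r},\qquad0<r<R.$$
Put $I=\int_0^Rr^{\lambda-1}D(r)\,dr$. By (7) and integration by parts,
$$\int_0^cf=\mu I,\qquad\int_c^{1/\lambda}f=-\int_0^Rr^\lambda D'(r)\,dr=\lambda I.$$
So $f/I$ is the density of a law $\pi_c$ with $\pi_c((c,\infty))=\lambda$.

Let $X\sim\pi_c$. Put $V=y(r)-x(r)$ if $X=x(r)<c$, and $V=0$ if $X\ge c$. We verify (3), omitting the factor $1/I$.

The point $x(t)$ carries mass $f(x(t))x'(t)\,dt=\Phi'(t)(y(t)-x(t))\,dt$. Passing to $X+UV$ spreads this mass uniformly over $[x(t),y(t)]$. Each of $x(r)$ and $y(r)$ lies in that interval exactly when $t\le r$. So the event $\{X<c\}$ contributes density $\Phi(r)$ at both points. The event $\{X\ge c\}$ contributes $f$ on $(c,1/\lambda)$.

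The total density of $X+UV$ is thus
$$\Phi(r)=x(r)f(x(r))\ \text{ at }x(r),\qquad\Phi(r)+f(y(r))=y(r)f(y(r))\ \text{ at }y(r).$$
This is (3), so $\pi_c\in\Pi$.

**Parts 1 and 2.** Theorem 1 and the portmanteau theorem for the closed set $[c,\infty)$ give the almost sure bound. By the reverse Fatou lemma,
$$\liminf_mP(A_m\ge c)\le\limsup_N\mathbf E[\nu_N([c,\infty))]\le\lambda.$$
Part 2 follows by applying (d) and (e) to $\pi_c$, which has no atoms and is supported on $[0,1/\lambda]$.

**Part 3.** As $c\to\infty$, we have $\lambda<1/c\to0$ and $\mu R\to1$. The probability measure $\lambda u^{\lambda-1}du$ on $[0,1]$ then concentrates at 0. Multiplying (4) by $\lambda$ gives $\lambda(c-1)\to1/e$.

For $c\downarrow1$, rewrite (4) as
$$c=\mu R\int_0^1(1-w)^{-\mu}e^{-\mu Rw}dw.$$
Suppose that $\mu$ stays bounded away from 0 along a sequence $c\downarrow1$, on which $R\to\infty$. The inequality $(1-w)^{-\mu}\ge1+\mu w+\mu^2w^2$ gives
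$$c\ge1+R^{-1}+2R^{-2}-O(e^{-\mu R}).$$
This contradicts $c=(1-1/R)^{-1}=1+R^{-1}+R^{-2}+O(R^{-3})$. Hence $\mu\to0$. $\square$

### C.2 Proof of Proposition 2

By Markov's inequality, the independent variables $L_j/m$, $j\le m$, form a null array. Limits of such normed sums are self-decomposable [5, Theorem 15.3]. A self-decomposable law on $[0,\infty)$ has characteristic function
$$\exp\Big(i\gamma t+\int_0^\infty(e^{itx}-1)\frac{k(x)}x\,dx\Big),$$
with $\gamma\ge0$ and $k\ge0$ nonincreasing [5, Corollary 15.11 and Theorem 24.11]. By Fatou's lemma, the mean $\bar x=\gamma+\int k$ of $\pi$ is at most 1. If $k=0$, then $\pi$ is a point mass and we are done.

Otherwise write $k(x)=\kappa((x,\infty))$ almost everywhere, for a measure $\kappa$ with $0<\int u\,\kappa(du)<\infty$. For $X\sim\pi$ we have $\mathbf E[e^{it(X-\bar x)}]=e^{-a(t)-ib(t)}$, where
$$a(t)=\int\!\!\int_0^{tu}\frac{1-\cos w}w\,dw\,\kappa(du),\qquad b(t)=\int\!\!\int_0^{tu}\Big(1-\frac{\sin w}w\Big)dw\,\kappa(du).$$
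On $(0,\infty)$, the function $a$ is nondecreasing, and $tb'(t)=\int(tu-\sin tu)\,\kappa(du)$ is positive and nondecreasing. So $b$ is an increasing bijection of $(0,\infty)$. The relation $\psi(b(t))=e^{-a(t)}/(tb'(t))$ therefore defines a positive nonincreasing function $\psi$.

By the Dirichlet integral and dominated convergence,
$$P(X<\bar x)-P(X>\bar x)=\frac2\pi\lim_{T\to\infty}\int_0^Te^{-a(t)}\sin b(t)\,\frac{dt}t=\frac2\pi\lim_{T\to\infty}\int_0^{b(T)}\psi(w)\sin w\,dw,$$
where $\pi$ in the prefactor is the usual constant. The integrals converge at 0 because $b(t)=O(t)$. They are nonnegative, because each positive arch of the sine outweighs the following negative one. Hence $P(X>1)\le P(X>\bar x)\le1/2$.

For sharpness, average $n$ independent copies of the sequence in Example 1, term by term. The result is a safe sequence with independent terms, and every $A_m$ is gamma distributed with shape $n$ and mean 1. By the central limit theorem, $P(A_m>1)\to1/2$ as $n\to\infty$. $\square$

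## D Supporting Information for Section 3

**Proof of Theorem 3, Part 1.** Suppose $\mathbf E_P[S^*]<\infty$. For each $K$,
$$L_j\le\min(L_j,K)+\big(\sup\nolimits_nS^{(j)}_n-K\big)^+.$$
The first terms are bounded and have conditional mean at most 1. By the martingale strong law, their averages have limit superior at most 1. The second terms are i.i.d., so their averages tend to $\mathbf E_P[(S^*-K)^+]$. Letting $K\to\infty$ proves (1).

Suppose instead $\mathbf E_P[S^*]=\infty$. Then $\sum_jP(S^*>kj)=\infty$ for every $k$. Divide the integers into consecutive finite blocks such that the $k$th series contributes at least 1 on the $k$th block. Put $k_j=k$ on that block. Then $k_j\to\infty$ and $\sum_jP(S^*>k_jj)=\infty$.

Stop study $j$ when its process first exceeds $k_jj$, or otherwise at a fixed time large enough to retain half the crossing probability. By the second Borel–Cantelli lemma, $A_j>k_j$ infinitely often, almost surely.

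**Part 2, divergent case.** Put $S^*_n=\max_{i\le n}S_i$, $S^*_{-1}=0$ and $\Lambda_0=1$. By a change of measure and Part 1,
$$\mathbf E_Q\Big[\sum_{n\ge0}\frac{S^*_n-S^*_{n-1}}{\Lambda_n}\Big]=\mathbf E_P[S^*]<\infty.\tag{10}$$

Let $0=\rho_0<\rho_1<\cdots$ be the strict record times of $\Lambda$. Under $Q$, $\log\Lambda_n$ is a random walk with finite positive mean. Its ladder steps are therefore i.i.d., with $\mathbf E_Q[\rho_1]<\infty$ [13, XII.2]. So for some integer $C$ we have $\rho_k\le Ck$ eventually, almost surely. Also, the variables $\xi_k=1-\Lambda_{\rho_k}/\Lambda_{\rho_{k+1}}$ are i.i.d. in $(0,1)$.

For each $n$, telescoping gives $\sum_{k:\rho_k\ge n}\xi_k/\Lambda_{\rho_k}\le1/\Lambda_n$. Multiply by $S^*_n-S^*_{n-1}$ and sum over $n$. By (10),
$$\sum_k\frac{S^*_{\rho_k}}{\Lambda_{\rho_k}}\,\xi_k<\infty\qquad Q\text{-a.s.}$$
On the event that $S_n\ge w_n\Lambda_n$ for all large $n$, this forces $\sum_kw_{Ck}\xi_k<\infty$. But monotonicity gives $\sum_kw_{Ck}=\infty$, so the random series diverges almost surely by the three-series theorem. The event therefore has $Q$-probability 0.

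**Part 2, convergent case.** Take an integer $C>\mathbf E_Q[\log\Lambda_1]$ and put $a_k=e\,w_{\lceil k/C\rceil}$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}a_k\le1$, and define
$$S_n=\sum_{k\ge k_0}a_k\,e^k\,\mathbf 1\Big\{\max_{i\le n}\Lambda_i\ge e^k\Big\}.$$
Ville's inequality gives $P(\sup_i\Lambda_i\ge e^k)\le e^{-k}$, so $\mathbf E_P[S^*]\le1$. Thus $S$ is an e-process, and it is long-run safe by Part 1.

Under $Q$, almost surely, the integer $k=\lfloor\log\Lambda_n\rfloor$ lies between $k_0$ and $Cn$ for all large $n$. For such $n$,
$$S_n\ge a_ke^k\ge w_ne^{k+1}\ge w_n\Lambda_n.\qquad\square$$
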